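# The inverse Sanov theorem for every prior with a given support

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh and O'Connell proved that, on a finite sample space, posterior distributions satisfy a large deviation principle whose rate function depends on the prior only through its support. We determine the supports for which this remains true, almost surely, on a Polish sample space. We consider a weakly continuous model with a Polish parameter space, in which the relative entropy of the sampling law is finite at two or more parameter values. We give two conditions that together are necessary and sufficient for the principle to hold, with relative entropy rate, under every prior of full support. The model need not be dominated or correctly specified. For a compact parameter space, the criterion is upper quasi-continuity of the relative entropy. In correctly specified models on the line, it reduces to finite variance for normal location mixtures and to bounded support for log-concave densities. We also find the exponential decay rate of a predictive ruin probability with normal mixture losses.

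## 1. Introduction and preliminaries

Let $\Theta$ be a Polish space and $I:\Theta\to[0,\infty]$ a lower semicontinuous function. Probability measures $\pi_n$ on $\Theta$ satisfy the *large deviation principle* (LDP) with rate function $I$ if
$$\limsup_n \frac1n\log\pi_n(F)\le-\inf_F I,\qquad \liminf_n\frac1n\log\pi_n(G)\ge-\inf_G I$$
for all closed $F$ and open $G$. The rate function is *good* if its sublevel sets are compact.

For a Polish space $\Omega$, let $\mathcal M_1(\Omega)$ be its space of probability measures with the weak topology. We write $\mu^n$ for the $n$-fold product of $\mu$. The relative entropy is $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $\infty$ otherwise. For a finite Borel partition $\mathcal P$, put
$$H_{\mathcal P}(\mu|\nu)=\sum_{C\in\mathcal P}\mu(C)\log\frac{\mu(C)}{\nu(C)}.$$
This increases under refinement. By Dobrushin's theorem, its supremum over partitions from any algebra generating the Borel sets is $H(\mu|\nu)$ (Pinsker, 1964, Section 2.4).

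Sanov's theorem gives the rate function $H(\cdot|\mu)$ for the empirical measure of a sample from $\mu$. Ganesh and O'Connell (1999) proved an inverse for finite $\Omega$. Suppose that the empirical measures converge to a law $\mu$ in the support of the prior and are absolutely continuous with respect to $\mu$. Then the posteriors satisfy the LDP on that support with rate function $H(\mu|\cdot)$. Nothing else is asked of the prior. They noted that the inconsistency examples of Freedman (1963) prevent an unrestricted extension to infinite $\Omega$, and left the extension as a problem.

In this paper we find exactly when the support of the prior is enough to guarantee the conclusion. The support is a Polish space $\Theta$ indexing a weakly continuous family of laws $\nu_\theta$, and we set aside the degenerate case in which $H(\mu|\nu_\theta)$ is finite for at most one $\theta$. Theorem 1 shows that the almost sure inverse Sanov theorem holds for every prior with support $\Theta$ if and only if two conditions hold. The first is a weak form of continuity of $\theta\mapsto H(\mu|\nu_\theta)$. The second says that, on each closed set, the least relative entropy can be almost recovered after coding blocks of observations in a single finite alphabet. The second condition is automatic for compact $\Theta$. Both are automatic in the setting of Ganesh and O'Connell, and we recover their theorem, including its statement for individual data sequences.

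The criterion concerns all priors with a given support. When it fails, particular priors may still satisfy the LDP. Dirichlet process priors on compact spaces are an example (Ganesh and O'Connell, 2000; see Feng, 2025, for an annealed version).

Earlier extensions give sufficient conditions. Fu and Kass (1988) treat one-dimensional families, Macci and Piccioni (2023) exponential families, and Grendár and Judge (2009) countably supported priors. Su and Mukherjee (2021) consider stochastic processes and dynamical systems. For dominated, possibly misspecified models and dependent data, Shalizi (2009) states a formula for posterior decay rates, assuming uniform convergence of log-likelihoods on sieves of large prior mass. Mildner (2026) reports a counterexample to Shalizi's contraction rate theorem, and obtains contraction rates under other conditions linking the prior to the likelihood. Xing and Ranneby (2008) characterize exponential consistency for a given prior, a question in which the exponent is left unspecified. We know of no earlier characterization of the supports on which the LDP holds. Ours needs no dominating measure, sieve or uniform law of large numbers, and it applies to models with unbounded likelihood.

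Several ideas in the proof are borrowed. The use of tests together with a lower bound on the marginal likelihood is due to Schwartz (1965), and priors with rapidly decreasing atoms go back to Freedman (1963). The duality between tests and mixtures is that of Le Cam and Kraft (Kraft, 1955). Without domination, its general form involves finitely additive measures (Larsson, Ruf and Ramdas, 2026). We need countably additive priors, and obtain them from Choquet's theorem, in the spirit of Mokobodzki's separation arguments (see Kechris and Louveau, 1987, Chapter IX). The quantity $s(A)$ below is a composite Stein exponent; for such exponents see Mosonyi, Szilágyi and Weiner (2022) and Degenne and Serré (2026).

## 2. The LDP

Let $\Omega$ and $\Theta$ be Polish spaces, and let $\theta\mapsto\nu_\theta$ be a continuous map from $\Theta$ to $\mathcal M_1(\Omega)$. Thus $\Theta$ may be a parameter set, or a set of laws with the weak topology or a stronger Polish one. Fix $\mu\in\mathcal M_1(\Omega)$, not necessarily in the model, and define
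$$h(\theta)=H(\mu|\nu_\theta),\qquad h(A)=\inf_{\theta\in A}h(\theta),\qquad I(\theta)=h(\theta)-h(\Theta).$$
We assume throughout that $h(\Theta)<\infty$. The function $h$ is lower semicontinuous. For $A\subset\Theta$, set
$$s(A)=\sup_{k,\mathcal P}\ \inf_{\theta\in A}\ \frac1k H_{\mathcal P}(\mu^k|\nu_\theta^k),$$
where $k\ge1$ and $\mathcal P$ runs over the finite Borel partitions of $\Omega^k$. Then $0\le s(A)\le h(A)$. Our conditions are as follows.

**(A)** For each real $c$, the set $\{h<c\}$ is contained in the closure of its interior.

**(B)** $s(F)=h(F)$ for each closed $F\subset\Theta$.

Condition (A) is known as upper quasi-continuity. It holds if $h:\Theta\to[0,\infty]$ is continuous.

Given a prior $\pi$, the posterior $\pi_n$ is a regular conditional law of $\theta$ given $x\in\Omega^n$ under $\pi(d\theta)\nu_\theta^n(dx)$. We use any version that is invariant under permutations of $x$. Such versions exist, by averaging.

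To treat random and deterministic data together, call a random sequence $X_1,X_2,\dots$ in $\Omega$ *$\mu$-typical* if it has two properties.

**(T1)** For each real Borel $\mu$-integrable function $g$, we have $n^{-1}\sum_{i\le n}g(X_i)\to\int g\,d\mu$ almost surely.

**(T2)** If $B_n\subset\Omega^n$ are permutation-invariant Borel sets with $\limsup n^{-1}\log\mu^n(B_n)<0$, then almost surely $(X_1,\dots,X_n)\in B_n$ for only finitely many $n$.

An i.i.d. sample from $\mu$ is $\mu$-typical, by the strong law and the Borel–Cantelli lemma.

**Theorem 1.**

*(a) Suppose that (A) and (B) hold. Then for every prior with support $\Theta$ and every $\mu$-typical sequence, the posteriors almost surely satisfy the LDP with rate function $I$.*

*(b) Suppose that (A) or (B) fails, and that $h$ is finite at two distinct points. Then there is a prior with support $\Theta$ such that, under i.i.d. sampling from $\mu$, the posteriors almost surely do not satisfy the LDP with rate function $I$.*

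We begin with some notation. For a finite measure $\rho$ on $\Theta$, let $M_n(\rho)=\int\nu_\theta^n\,\rho(d\theta)$. Let $D_n(\rho)$ be the density, with respect to $\mu^n$, of the absolutely continuous part of $M_n(\rho)$. Up to null sets, $D_n$ is linear and increasing in $\rho$.

Let $Z_n$ be a finite, permutation-invariant version of $D_n(\pi)$, and define the unnormalized posterior
$$Z_n(A)=Z_n\,\pi_n(A).$$
The measure $M_n(\pi|_A)$ has density $\pi_n(A)$ with respect to $M_n(\pi)$, where $\pi|_A$ is the restriction of $\pi$ to $A$. Hence $Z_n(A)$ is a version of $D_n(\pi|_A)$.

**Lemma 1.** *Let $K\subset\mathcal M_1(\Omega)$ be compact, with $H(\mu|\cdot)>c$ on $K$. There is a finite Borel partition $\mathcal P$ of $\Omega$ such that $H_{\mathcal P}(\mu|\cdot)>c$ on a neighbourhood of $K$.*

*Proof.* For $\nu\in K$, the $\nu$-continuity sets form an algebra generating the Borel sets. So some partition into such sets has $H_{\mathcal P}(\mu|\nu)>c$. The probabilities of its cells are continuous at $\nu$, and therefore the inequality persists near $\nu$. Cover $K$ by finitely many of these neighbourhoods and take the common refinement of the partitions. ∎

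The next lemma identifies $s(A)$ as the slowest decay rate that mixtures over $A$ can achieve.

**Lemma 2.** *Let $A\subset\Theta$ be Borel.*

*(i) If $c<s(A)$, there is $\beta>0$ such that, for all large $n$ and all $\rho$ of mass at most one carried by $A$,*
$$\mu^n\{D_n(\rho)\ge e^{-nc}\}\le e^{-n\beta}.$$

*(ii) Let $s(A)\le b<c<\infty$. There are $\eta>0$ and $n_0$, depending only on $b$ and $c$, with the following property. For each $n\ge n_0$, some probability measure $\rho_n$ carried by a compact subset of $A$ satisfies*
$$\mu^n\{D_n(\rho_n)\ge e^{-nc}\}\ge\eta.$$

*Proof.* (i) Choose $k$, $\mathcal P$ and $c'>c$ with $\inf_A H_{\mathcal P}(\mu^k|\nu_\theta^k)>kc'$. Let $r$ be the vector of $\mu^k$-probabilities of the cells, and $S$ its Shannon entropy. Divide the sample into $m=\lfloor n/k\rfloor$ blocks of length $k$, ignoring any remainder, and record the cell containing each block. For $\varepsilon\in(0,1)$, let $T_n$ be the event that each cell $C$ has relative frequency between $(1-\varepsilon)r_C$ and $(1+\varepsilon)r_C$. By Hoeffding's inequality, $\mu^n(T_n^c)$ decays exponentially.

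A string of cells allowed by $T_n$ has probability at least $e^{-m(1+\varepsilon)S}$ under $\mu$, so there are at most $e^{m(1+\varepsilon)S}$ such strings. Under $\nu_\theta$, each has probability at most $\exp\{-m(1-\varepsilon)(H_{\mathcal P}(\mu^k|\nu_\theta^k)+S)\}$. Taking $\varepsilon$ small, we obtain $\sup_A\nu_\theta^n(T_n)\le e^{-nc'}$ for large $n$. Markov's inequality now gives
$$\mu^n\{D_n(\rho)\ge e^{-nc}\}\le\mu^n(T_n^c)+e^{nc}M_n(\rho)(T_n)\le\mu^n(T_n^c)+e^{-n(c'-c)}.$$

(ii) Choose $\eta\in(0,1/6)$ with $(1-6\eta)c>b$. Choose $n_0$ so that
$$(1-6\eta)(nc-\log6)-\log2>nb\qquad(n\ge n_0).\tag{1}$$
Fix $n\ge n_0$ and put $\lambda=\eta e^{nc}$. For $E\subset\Theta$ define
$$\gamma(E)=\inf_\varphi\Big\{\mu^n(1-\varphi)+\lambda\sup_{\theta\in E}\nu_\theta^n(\varphi)\Big\},$$
where $\varphi:\Omega^n\to[0,1]$ is Borel, $\nu(\varphi)$ denotes an integral, and the empty supremum is zero.

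First, $\gamma(A)\ge3\eta$. Otherwise there is a $\varphi$ for which $T=\{\varphi>1/2\}$ satisfies $\mu^n(T)\ge1-6\eta$ and $\sup_A\nu_\theta^n(T)\le6e^{-nc}$. For $\mathcal P=\{T,T^c\}$ we have
$$H_{\mathcal P}(\mu^n|\nu_\theta^n)\ge-\mu^n(T)\log\nu_\theta^n(T)-\log2,$$
so (1) would give $s(A)>b$.

Next, $\gamma$ is a capacity. It is clearly monotone and finite. We check that it is continuous along increasing sequences and outer regular on compact sets.

Let $E_j\uparrow E$, and choose $\varphi_j$ within $1/j$ of the infimum defining $\gamma(E_j)$. Along a subsequence, $\mu^n(1-\varphi_j)\to u$, $\sup_{E_j}\nu_\theta^n(\varphi_j)\to v$, and $\varphi_j$ converges weakly in $L^2(\mu^n)$. By Mazur's lemma, there are convex combinations $\psi_j$ of $\varphi_j,\varphi_{j+1},\dots$ that converge $\mu^n$-almost everywhere. Define $\varphi=\liminf\psi_j$ at every point. Then $\mu^n(1-\varphi)=u$, and Fatou's lemma gives $\nu_\theta^n(\varphi)\le v$ for every $\theta\in E$. Thus $\gamma(E)\le u+\lambda v=\lim\gamma(E_j)$.

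Now let $K$ be compact, and fix $\varphi$ and $\varepsilon>0$. Lusin's theorem provides an upper semicontinuous $\psi$ with $0\le\psi\le\varphi$ and $\mu^n(\varphi-\psi)<\varepsilon$. The set
$$U=\Big\{\theta:\nu_\theta^n(\psi)<\sup_{\tau\in K}\nu_\tau^n(\varphi)+\varepsilon\Big\}$$
is open and contains $K$. Using $\psi$ in the definition of $\gamma(U)$ gives
$$\gamma(U)\le\mu^n(1-\varphi)+\lambda\sup_{\tau\in K}\nu_\tau^n(\varphi)+(1+\lambda)\varepsilon,$$
which proves outer regularity.

Choquet's theorem states that the capacity of a Borel subset of a Polish space is the supremum of the capacities of its compact subsets (Kechris, 1995, Theorem 30.13). So $\gamma(K)>2\eta$ for some compact $K\subset A$, which is nonempty because $\gamma(\emptyset)=0$.

Consider $\mu^n(1-\varphi)+\lambda M_n(\rho)(\varphi)$ for continuous $\varphi:\Omega^n\to[0,1]$, with the uniform norm, and $\rho$ in the compact convex set $\mathcal M_1(K)$. This expression is affine and continuous in each variable. The minimax theorem (Sion, 1958) yields $\rho_n\in\mathcal M_1(K)$ such that
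$$\mu^n(1-\varphi)+\lambda M_n(\rho_n)(\varphi)\ge2\eta$$
for all such $\varphi$. By approximation in $L^1(\mu^n+M_n(\rho_n))$, the inequality extends to Borel $\varphi$. Take $\varphi$ to be the indicator of $\{D_n(\rho_n)<e^{-nc}\}\setminus N$, where $N$ is a $\mu^n$-null set carrying the singular part of $M_n(\rho_n)$. The second term is then at most $\eta$, so the first is at least $\eta$. ∎

**Lemma 3.** *For any prior, any $\mu$-typical sequence and any Borel set $A$, almost surely*
$$\limsup_n\frac1n\log Z_n(A)\le-s(A).\tag{2}$$
*If $\pi(A)>0$, then also, almost surely,*
$$\liminf_n\frac1n\log Z_n(A)\ge-\sup_Ah.\tag{3}$$

*Proof.* The bound (2) follows from Lemma 2(i) and (T2).

For (3), we may assume that $c=\sup_Ah$ is finite. Let $f_\theta$ be the $\mu$-density of the absolutely continuous part of $\nu_\theta$. Differentiating along a generating sequence of finite partitions gives a version jointly measurable in $(\theta,x)$. We have $h(\theta)=-\int\log f_\theta\,d\mu$ and $\int f_\theta\,d\mu\le1$, so $\int|\log f_\theta|\,d\mu\le c+2$ on $A$. Hence
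$$g(x)=\frac1{\pi(A)}\int_A\log f_\theta(x)\,\pi(d\theta)$$
is $\mu$-integrable, with $\int g\,d\mu\ge-c$. We set $g=0$ on the null set where the integral is not absolutely convergent.

Since $\nu_\theta^n\ge(f_\theta\mu)^n$, Jensen's inequality gives, for $\mu^n$-almost every $x$,
$$Z_n(A)\ge\int_A\prod_{i\le n}f_\theta(x_i)\,\pi(d\theta)\ge\pi(A)\exp\sum_{i\le n}g(x_i).$$
The exceptional set is null and permutation-invariant. Now apply (T2) and (T1). ∎

The LDP requires one null set to serve for all closed sets. The last lemma provides this, even though $\Theta$ need not be locally compact.

**Lemma 4.** *Assume (B), and let $0\le b<d<\infty$. There is a countable family of Borel sets, each with $s>b$, such that every closed subset of $U=\{h>d\}$ is covered by finitely many of them.*

*Proof.* Fix a complete metric on $\Theta$, and write $K^\varepsilon=\{\theta:\operatorname{dist}(\theta,K)\le\varepsilon\}$. We claim that for every $\varepsilon>0$ there is a compact set $K$, possibly empty, with $s(U\setminus K^\varepsilon)>b$.

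Suppose not, and fix $c\in(b,d)$. By Lemma 2(ii) we can choose, successively for $n\ge n_0$, compact sets
$$C_n\subset U\setminus(C_{n_0}\cup\dots\cup C_{n-1})^\varepsilon$$
and probability measures $\rho_n$ on $C_n$ with $\mu^n\{D_n(\rho_n)\ge e^{-nc}\}\ge\eta$. The sets $C_n$ are at mutual distance at least $\varepsilon$, so their union $F$ is closed. By (B), $s(F)=h(F)\ge d>c$. This contradicts Lemma 2(i) and proves the claim.

Let $N_j$ be the set $K^\varepsilon$ given by the claim for $\varepsilon=1/j$, and let
$$F_j=\{\theta:\operatorname{dist}(\theta,\Theta\setminus U)\ge1/j\}.$$
By (B), $s(F_j)\ge d$. Our family consists of the sets $F_j$ and $U\setminus N_j$.

If a closed set $F\subset U$ were not finitely covered, we could pick $\theta_j\in(F\cap N_1\cap\dots\cap N_j)\setminus F_j$ for every $j$. Each $N_i$ has a finite $2/i$-net, so this sequence is totally bounded. It therefore has a cluster point in $F$, at distance zero from $\Theta\setminus U$. This is impossible, because $U$ is open and contains $F$. ∎

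**Proof of Theorem 1.** We first prove (a).

*Upper bound.* Apply (2) to $\Theta$ and to the sets given by Lemma 4 for all rational pairs $0\le b<d$. These sets are countable in number. A closed set $F$ with $h(F)>d$ is covered by finitely many of them with $s>b$, so $\limsup n^{-1}\log Z_n(F)\le-b$. If $h(F)=0$, use $s(\Theta)\ge0$ instead. Thus, almost surely,
$$\limsup_n\frac1n\log Z_n(F)\le-h(F)\quad\text{for all closed }F.\tag{4}$$

*Lower bound.* Apply (3) to the nonempty members of a countable base of $\Theta$, all of which have positive prior mass. If $G$ is open and $h(G)<c$, then by (A) it meets the interior of $\{h<c\}$. It therefore contains a nonempty basic set on which $h<c$. Thus, almost surely,
$$\liminf_n\frac1n\log Z_n(G)\ge-h(G)\quad\text{for all open }G.\tag{5}$$

Taking $F=G=\Theta$ gives
$$\frac1n\log Z_n\to-h(\Theta).\tag{6}$$
Dividing by $Z_n$ in (4) and (5) proves (a).

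*Reduction for (b).* The data are now i.i.d. with law $\mu$. Each prior constructed below has an atom at a point $\theta_1$ with $h(\theta_1)<\infty$. Consequently $\mu^n\ll M_n(\pi)$, the posterior is almost surely unique, and $Z_n>0$ almost surely. We show that, outside a null set, the LDP with rate function $I$ implies (6).

The upper bound of the LDP for $\{\theta_1\}$, combined with (3) for this set, gives $\liminf n^{-1}\log Z_n\ge-h(\Theta)$. By Lemma 1, $\theta_1$ has open neighbourhoods $G_j$ with $s(G_j)\ge h(\theta_1)-1/j$. The lower bound of the LDP for $G_j$, combined with (2), gives $\limsup n^{-1}\log Z_n\le-h(\Theta)+1/j$.

So the LDP implies (6), and hence (4) and (5). It suffices to make one of these last two fail almost surely.

*Necessity of (A).* If (A) fails, there are a number $c$, a point $\theta'$ with $h(\theta')<c$, and an open set $G\ni\theta'$ in which $\{h\ge c\}$ is dense. Choose $\theta_1\ne\theta'$ with $h(\theta_1)<\infty$, and remove $\theta_1$ from $G$ if necessary. Let $\tau_1,\tau_2,\dots$ be points of $G\cap\{h\ge c\}$ that are dense in $G$. Fix $b$ with $h(\theta')<b<c$.

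By Lemma 1, $s(\{\tau_1,\dots,\tau_j\})>b$. Lemma 2(i) therefore gives $n_1<n_2<\cdots$ such that
$$\mu^{n_j}\{D_{n_j}(\rho)\ge e^{-n_jb}\}\le2^{-j}\tag{7}$$
for every $\rho$ of mass at most one on $\{\tau_1,\dots,\tau_j\}$. Put $w_i=2^{-i-1}e^{-n_ib}$ and
$$\pi=\sum_iw_i\delta_{\tau_i}+\Big(1-\sum_iw_i\Big)\pi_*,$$
where $\pi_*$ is a probability measure with support $\Theta\setminus G$ and an atom at $\theta_1$. The prior $\pi$ has support $\Theta$.

Split $\pi|_G$ into its first $j$ terms and a remainder, whose mass is at most $2^{-j}e^{-n_jb}$. Apply (7) to the first part and Markov's inequality to the second. This gives
$$\mu^{n_j}\{Z_{n_j}(G)\ge2e^{-n_jb}\}\le2^{1-j}.$$
By the Borel–Cantelli lemma, $\liminf n^{-1}\log Z_n(G)\le-b<-h(G)$ almost surely. So (5) fails.

*Necessity of (B).* Suppose that $F$ is closed and $s(F)<c<h(F)$. Take the measures $\rho_n$ on $F$ given by Lemma 2(ii). Let $\pi_*$ be a probability measure with support $\Theta$ and an atom at a point $\theta_1$ with $h(\theta_1)<\infty$. Put
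$$\pi=\tfrac12\pi_*+\alpha\sum_{n\ge n_0}n^{-2}\rho_n,$$
with $\alpha>0$ chosen to give total mass one.

For each $n\ge n_0$, the event $\{Z_n(F)\ge\alpha n^{-2}e^{-nc}\}$ has probability at least $\eta$. So infinitely many of these events occur with probability at least $\eta$. Each is invariant under permutations of the first $n$ observations, and the Hewitt–Savage law shows that this probability is one. Hence, almost surely,
$$\limsup_n\frac1n\log Z_n(F)\ge-c>-h(F).\tag{8}$$
So (4) fails, and the theorem is proved. ∎

In many models (B) needs little or no checking. For locally compact $\Omega$, write $\hat\Omega$ for its one-point compactification.

**Corollary 1.** *Condition (B) holds in each of the following cases.*

*(i) $\Theta$ is compact.*

*(ii) $\Omega$ is locally compact, and $\liminf h(\theta_j)\le H(\mu|\nu)$ whenever $(\theta_j)$ has no convergent subsequence and $\nu_{\theta_j}\to\nu$ in $\mathcal M_1(\hat\Omega)$.*

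*In either case, if $h$ is finite at two points, the conclusion of Theorem 1(a) holds if and only if (A) does.*

*Proof.* Let $F$ be closed and $c<h(F)$. In case (i), apply Lemma 1 to $\{\nu_\theta:\theta\in F\}$.

In case (ii), let $K$ be the closure of this set in the compact space $\mathcal M_1(\hat\Omega)$. Each $\nu\in K$ either equals some $\nu_\theta$ with $\theta\in F$, or is a limit of the kind described with all $\theta_j\in F$. Either way, $H(\mu|\nu)\ge h(F)>c$. Apply Lemma 1 on $\hat\Omega$ and restrict the partition to $\Omega$. ∎

We can now recover the theorem of Ganesh and O'Connell (1999). Let $\Omega$ be finite and let $\Theta\subset\mathcal M_1(\Omega)$ be the support of the prior, with $\mu\in\Theta$. Then $\Theta$ is compact and $h$ is continuous, so (A) and (B) hold. The rate function $I=h$ is good, and it is convex if $\Theta$ is.

Take a deterministic sequence whose empirical measures satisfy $\mu_n\to\mu$ and $\mu_n\ll\mu$. Property (T1) is clear. By the method of types, a permutation-invariant set containing $(x_1,\dots,x_n)$ has $\mu^n$-measure at least
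$$(n+1)^{-|\Omega|}e^{-nH(\mu_n|\mu)}=e^{-o(n)}.$$
Thus (T2) holds as well, and Theorem 1(a) applies.

The same lemmas show when the formula of Shalizi (2009) is valid for all priors, in the i.i.d. case. Write $h_\pi(A)$ for the $\pi$-essential infimum of $h$ on $A$.

**Corollary 2.** *Under i.i.d. sampling from $\mu$, the following are equivalent.*

*(i) $s(A)=h(A)$ for all Borel sets $A$.*

*(ii) For every prior with $h_\pi(\Theta)<\infty$ and every Borel set $A$, almost surely*
$$\frac1n\log\pi_n(A)\to-h_\pi(A)+h_\pi(\Theta).$$

*Both hold if $h$ is continuous and (B) holds.*

*Proof.* Assume (i). Apply (2) to $A\cap\{h\ge h_\pi(A)\}$, which differs from $A$ by a $\pi$-null set. Apply (3) to $A\cap\{h<c\}$ for $c>h_\pi(A)$. Together these give $n^{-1}\log Z_n(A)\to-h_\pi(A)$, and (ii) follows.

Conversely, suppose that $s(A)<h(A)$. The construction leading to (8) works with $A$ in place of $F$. For that prior, Lemmas 1 and 3 give $n^{-1}\log Z_n(\{\theta_1\})\to-h(\theta_1)$. If (ii) held for both $\{\theta_1\}$ and $A$, we would get $n^{-1}\log Z_n(A)\to-h_\pi(A)\le-h(A)$, contradicting (8).

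For the last assertion, note that $s(A)\ge s(\bar A)=h(\bar A)=h(A)$. ∎

**Remark 1.** Neither of (A) and (B) implies the other. Let $\mu$ be uniform on $[0,1]$, and let $\Theta$ consist of the densities with values in $[1/2,3/2]$.

With the weak topology, $\Theta$ is compact, so (B) holds. The densities taking only the values $1/2$ and $3/2$ are dense and have $h=\frac12\log\frac43$, so (A) fails at $\mu$.

With the $L^1$ topology, $h$ is continuous, so (A) holds. The densities $1+\frac12\sin2\pi jx$, $j\ge1$, form a closed set $F$ with $h(F)>0$. Their $k$-fold products converge setwise to $\mu^k$, so $s(F)=0$ and (B) fails. Oscillating densities play a similar role in Barron, Schervish and Wasserman (1999) and in Mosonyi, Szilágyi and Weiner (2022).

**Remark 2.** The hypothesis that $h$ be finite at two points cannot be dropped from Theorem 1(b). Let $\nu_\theta$ be uniform on $[\theta,\theta+1]$ for $\theta\in\mathbb R$, and let $\mu=\nu_0$. Then $h$ is finite only at $0$, and (A) fails. But under any prior of full support, the posterior is carried by $[\max X_i-1,\min X_i]$. This interval shrinks to $\{0\}$, so the LDP holds.

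## 3. Application to mixtures and other models

Say that the *inverse Sanov property* holds at $\mu$ if, under i.i.d. sampling from $\mu$, the posteriors of every prior with support $\Theta$ almost surely satisfy the LDP with rate function $H(\mu|\nu_\theta)$.

**Theorem 2.** *In each of the following models, let $\mu$ belong to the model.*

*(a) For the model of all laws on $\Omega$, with the weak topology, the property holds if and only if $\mu$ is carried by finitely many isolated points.*

*(b) For the normal location mixtures $\nu_\theta=\theta*N(0,1)$, $\theta\in\mathcal M_1(\mathbb R)$, it holds if and only if $\mu$ has finite variance.*

*(c) For mixtures of $m$ normal laws on $\mathbb R$, parametrized by their weights, means and positive variances, it holds at every $\mu$.*

*(d) For log-concave densities on $\mathbb R$, with the $L^1$ topology, it holds if and only if $\mu$ has bounded support.*

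In (c), the likelihood is unbounded for every sample when $m\ge2$, so no uniform law of large numbers is available. In (d), $h$ is discontinuous at $\mu$ even when the property holds.

*Proof.* (a) If $\mu$ is carried by finitely many isolated points, then $h$ is continuous. It equals $H_{\mathcal P}(\mu|\cdot)$ for the partition into those points and the rest of $\Omega$. So (A) and (B) hold.

Otherwise $\mu$ has infinite support or a non-isolated atom. The finitely supported laws, avoiding that atom in the second case, are dense and have $h=\infty$. So (A) fails. Theorem 1(b) applies because $h$ is finite at $(\mu+\nu)/2$ for every $\nu$.

In the remaining cases, let $p_*$ be the Lebesgue density of $\mu$. If $\nu\in\mathcal M_1(\hat{\mathbb R})$ has absolutely continuous part $p\,dx$, then $H(\mu|\nu)=\int p_*\log(p_*/p)\,dx$.

(b) Suppose that $\mu$ has finite variance. Let $\kappa$ be the standard normal density. For a subprobability measure $\theta$, the function $p_\theta=\kappa*\theta$ satisfies
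$$\theta([-R,R])\,\kappa(|x|+R)\le p_\theta(x)\le1.$$
Every sequence in $\Theta$ has a subsequence $\theta_j$ converging vaguely to a subprobability measure $\theta$. Then $p_{\theta_j}\to p_\theta$ boundedly and pointwise, so $\nu_{\theta_j}$ converges to a law $\nu$ on $\hat{\mathbb R}$ with density $p_\theta$ on $\mathbb R$.

If $\theta=0$, then $H(\mu|\nu)=\infty$. If $\theta\ne0$, then $|\log p_*|$ and, for large $j$, $|\log p_{\theta_j}|$ are bounded by $C(1+x^2)$. Dominated convergence gives $h(\theta_j)\to H(\mu|\nu)$. Hence $h$ is continuous and Corollary 1(ii) applies.

Now suppose that the variance is infinite. For compactly supported $\theta$, we have $\int e^{x^2/4}d\nu_\theta<\infty$. The entropy inequality
$$\int\frac{x^2}4\,d\mu\le h(\theta)+\log\int e^{x^2/4}\,d\nu_\theta$$
then forces $h(\theta)=\infty$. Such $\theta$ are dense, so (A) fails. Averaging the mixing measure of $\mu$ with another one gives a second point where $h$ is finite.

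(c) From any sequence of parameters, extract a subsequence along which the weights converge, the means converge in $[-\infty,\infty]$, and the variances converge in $[0,\infty]$. Each component then converges on $\hat{\mathbb R}$ to a nondegenerate normal law or to a point mass. Let $\nu$ be the limiting mixture, and let $J$ index the components with a nondegenerate limit and positive limiting weight.

If $J$ is empty, then $H(\mu|\nu)=\infty$. Otherwise, bound each density below by the sum of its terms indexed by $J$. These sums converge pointwise to the density of the absolutely continuous part of $\nu$, and their logarithms are eventually bounded in absolute value by $C(1+x^2)$. Thus $\limsup h(\theta_j)\le H(\mu|\nu)$ along the subsequence. This proves that $h$ is upper semicontinuous, hence continuous, and it verifies Corollary 1(ii).

(d) We use two facts. First, if log-concave densities converge weakly to a law with a density, that density is log-concave, and the convergence holds almost everywhere and in $L^1$ (Cule and Samworth, 2010, Proposition 2). In particular, $\Theta$ is closed in $L^1$. By concavity, the logarithms converge locally uniformly on the interior of the support of the limit. Second, a log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

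If $\mu$ has unbounded support, then $h=\infty$ on the dense set of compactly supported densities, so (A) fails. The density proportional to $p_*(x)e^{-|x|}$ is a second point where $h$ is finite.

Suppose that $\mu$ has support $[u,v]$. After a translation, $u<0<v$. The densities that are positive on a neighbourhood of $[u,v]$ form an open set $\Theta_0$, on which $h$ is continuous. If $h(p)<c$, then $p>0$ on $(u,v)$. So $p_t(x)=tp(tx)$ lies in $\Theta_0$ for $0<t<1$, and $p_t\to p$ in $L^1$ as $t\uparrow1$. Concavity gives
$$\log p_t(x)\ge\log t+t\log p(x)+(1-t)\log p(0).$$
Hence $h(p_t)<c$ for $t$ near $1$, which proves (A).

Finally, take a sequence as in Corollary 1(ii). We may assume that its means and standard deviations converge in $[-\infty,\infty]$ and $[0,\infty]$. If the limits lay in $\mathbb R\times(0,\infty)$, the sequence would be tight with uniformly bounded densities. It would then converge in $L^1$, which is excluded. In every other case, Chebyshev's inequality or the bound $1/\sigma$ shows that the limit $\nu$ is a point mass on $\hat{\mathbb R}$. Thus $H(\mu|\nu)=\infty$, and (B) holds. ∎

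## 4. Application to the gambler's ruin problem

Ganesh and O'Connell used their theorem to estimate a predictive ruin probability when losses take finitely many values. We obtain the same formula, still for an arbitrary prior, in an infinite-dimensional model with unbounded losses.

Fix $a>0$, and let the losses have law $\nu_\theta=\theta*N(0,1)$ with $\theta\in\mathcal M_1([-a,a])$. Let $R(Q,\theta)$ be the probability that their partial sums $S_k$ ever exceed the initial capital $Q>0$. After $n$ observations, the predictive probability of ruin is
$$P_n(Q)=\int R(Q,\theta)\,\pi_n(d\theta).$$
Put
$$\Lambda_\theta(t)=\frac{t^2}2+\log\int e^{ty}\,\theta(dy),\qquad \delta(\theta)=\sup\{t\ge0:\Lambda_\theta(t)\le0\}\in[0,2a].$$

**Corollary 3.** *Let $\pi$ be any prior on $\mathcal M_1([-a,a])$, and let the data be i.i.d. with law $\mu=\nu_{\theta_0}$, where $\theta_0\in\operatorname{supp}\pi$. Almost surely, for every $q>0$,*
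$$\lim_n\frac1n\log P_n(qn)=-\min_{\theta\in\operatorname{supp}\pi}\{H(\mu|\nu_\theta)+q\,\delta(\theta)\}.$$

*Proof.* The support is compact, and $h$ is continuous on it by the proof of Theorem 2(b). So the LDP holds almost surely, with good rate function $h$.

For $t>0$, strict convexity shows that $\delta(\theta)>t$ exactly when $\Lambda_\theta(t)<0$, and that $\delta(\theta)<t$ exactly when $\Lambda_\theta(t)>0$. Hence $\delta$ is continuous.

We claim that, for some $C>0$ depending only on $a$,
$$Ce^{-\delta(\theta)Q}\le R(Q,\theta)\le e^{-\delta(\theta)Q}.\tag{9}$$
If $\delta(\theta)=0$, the mean loss is non-negative and $R=1$. If $\delta(\theta)>0$, let $\tau$ be the time of ruin. Wald's identity gives $E[e^{\delta(\theta)S_\tau};\tau<\infty]=1$, and the upper bound follows.

For the lower bound, condition on $\tau=k$, on $S_{k-1}$, and on the mean drawn from $\theta$ for the $k$th loss. The overshoot $S_\tau-Q$ then has the law of $W-u$ given $W>u$, where $W$ is standard normal and $u\ge-a$. The normal hazard rate is increasing, so this law is stochastically largest at $u=-a$. Thus (9) holds with $1/C=E[e^{2a(W+a)}\mid W>-a]$.

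Integrate (9) against $\pi_n$, and apply Varadhan's lemma (Dembo and Zeitouni, 1998, Theorem 4.3.1) to the bounded continuous function $-q\delta$. ∎

## References

Barron, A., Schervish, M.J., Wasserman, L., 1999. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

Cule, M., Samworth, R., 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4, 254–270.

Degenne, R., Serré, G., 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Dembo, A., Zeitouni, O., 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Feng, S., 2025. Unconditional large deviation principles for Dirichlet posterior and Bayesian bootstrap. *Ann. Appl. Probab.* 35, 2967–2982.

Freedman, D., 1963. On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* 34, 1386–1403.

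Fu, J.C., Kass, R.E., 1988. The exponential rates of convergence of posterior distributions. *Ann. Inst. Statist. Math.* 40, 683–691.

Ganesh, A., O'Connell, N., 1999. An inverse of Sanov's theorem. *Statist. Probab. Lett.* 42, 201–206.

Ganesh, A., O'Connell, N., 2000. A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6, 1021–1034.

Grendár, M., Judge, G., 2009. Asymptotic equivalence of empirical likelihood and Bayesian MAP. *Ann. Statist.* 37, 2445–2457.

Kechris, A.S., 1995. *Classical Descriptive Set Theory*. Springer.

Kechris, A.S., Louveau, A., 1987. *Descriptive Set Theory and the Structure of Sets of Uniqueness*. Cambridge University Press.

Kraft, C., 1955. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 125–141.

Larsson, M., Ruf, J., Ramdas, A., 2026. A complete characterization of testable hypotheses. arXiv:2601.05217.

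Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Macci, C., Piccioni, M., 2023. An inverse Sanov theorem for exponential families. *J. Statist. Plann. Inference* 224.

Mildner, T., 2026. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Mosonyi, M., Szilágyi, Z., Weiner, M., 2022. On the error exponents of binary state discrimination with composite hypotheses. *IEEE Trans. Inform. Theory* 68, 1032–1067.

Pinsker, M.S., 1964. *Information and Information Stability of Random Variables and Processes*. Holden-Day.

Schwartz, L., 1965. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Shalizi, C.R., 2009. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074.

Sion, M., 1958. On general minimax theorems. *Pacific J. Math.* 8, 171–176.

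Su, L., Mukherjee, S., 2021. Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894.

Xing, Y., Ranneby, B., 2008. Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084.
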